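\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Noise Thresholds for Successive Projection Based Low-Rank Approximations, with and without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mizutani and Tanaka compute a rank-$k$ approximation by applying $q$ subspace iterations to the columns chosen by the successive projection algorithm (SPA). They prove that it is nearly optimal for a separable matrix with basis $F$, provided that the spectral norm of the noise is of order at most $\sigma_{\min}(F)/(\kappa(F)^2\sqrt{k})$. We prove their error bound, for the same algorithm, at noise of order $\sigma_{\min}(F)/(\kappa(F)+k^{1/3})$. Both terms in the denominator are necessary up to logarithmic factors.

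We then show that neither the condition number nor separability is needed if the power steps are carried out inside SPA, one pivot at a time. At the same cost, this deterministic algorithm converges to the best error for every matrix $A$ having $k$ columns whose smallest singular value exceeds $\sqrt{k}\,\sigma_{k+1}(A)$. This threshold, including its constant, is optimal among deterministic methods based on column norms and matrix-vector products. As an application, the preconditioned SPA can dispense with the singular value decomposition of its input and keep its known noise tolerance, up to a change of less than one percent.
\end{abstract}

\section{Introduction}

A nonnegative matrix is separable if a few of its own columns generate all the others by nonnegative combinations. Such matrices occur in hyperspectral unmixing and topic modeling, where one observes a perturbed matrix $A=M+N\in\Real^{d\times m}$. We use the standard model of \cite{GV14}.

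\begin{assump}\label{as}
$M=F[I,H]\Pi$, where $F\in\Real^{d\times k}$ has rank $k$, $\Pi$ is a permutation matrix, and $H$ is nonnegative with column sums at most one.
\end{assump}

The successive projection algorithm (SPA) \cite{Ara01,GV14} looks for columns of $A$ close to the basis $F$. Its preconditioned version (PSPA) \cite{GV15,Miz16} tolerates noise at a level independent of the condition number $\kappa(F)$, but it begins with a truncated singular value decomposition (SVD) of $A$.

Mizutani and Tanaka \cite{MT} replaced this SVD with a deterministic rank-$k$ approximation $B$, obtained from SPA and $q$ subspace iterations in $O(dmkq)$ operations. Their main theorem bounds $\|A-B\|_2$ under the hypothesis
\begin{equation}\label{eq:old}
 \|N\|_2<\min\Bigl\{\frac1{2\sqrt{k-1}},\frac14\Bigr\}\frac{\sigma_{\min}(F)}{1+80\kappa(F)^2}.
\end{equation}
This brings back the factor $\kappa(F)^2$ that preconditioning was meant to remove. They asked whether weaker conditions suffice, what happens for general matrices, and whether there is an error bound that does not involve a singular value gap.

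\subsection{Our Results and Contributions}

First, we determine how far (\ref{eq:old}) can be relaxed for their algorithm. Theorem \ref{th:spa} replaces the product $\kappa(F)^2\sqrt k$ with $\max\{\kappa(F),k^{1/3}\}$. Its hypothesis is weaker and its error constant is smaller for every $k$ and $F$. Theorem \ref{th:fail} shows that both terms are necessary up to logarithmic factors: beyond them, the algorithm can fail for all $q$. In particular, the algorithm has no general error bound whose factor tends to one as $q$ grows.

Second, we go past this limit by reordering the computation. Theorem \ref{th:main} treats arbitrary matrices, and it includes a column-wise error bound that requires no gap. For a noisy separable matrix, it gives convergence as soon as
\[
 \|N\|_2<\frac{\sigma_{\min}(F)}{\sqrt k+1}.
\]
Here the entries of $H$ may even have any sign and size. Theorem \ref{th:oracle} shows that the threshold in Theorem \ref{th:main} is exact for deterministic methods that use column norms and matrix-vector products.

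Third, Corollary \ref{co:pspa} removes the factor $\kappa(F)^2$ from the noise tolerance of the fast version of PSPA.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:old} reviews earlier work. Section \ref{sec:res} states the error bounds, and Section \ref{sec:ana} proves them. Section \ref{sec:ex} contains the lower bounds, and Section \ref{sec:sum} lists what remains open. Arithmetic is exact throughout.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Definitions}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, and $\|\cdot\|_{\col}$ is the largest Euclidean norm of a column. We write $e_i$ for a unit coordinate vector, $\one$ for the vector of ones, $w(j)$ for an entry of a vector $w$, and $A(\JC)$ for the columns of $A$ indexed by $\JC$.

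Singular values are listed in decreasing order and padded with zeros, and $\sigma_j$ stands for $\sigma_j(A)$. When $\rank(A)\ge k$, we put
\[
 \mu=\max_{|\JC|=k}\sigma_k(A(\JC)),\qquad
 \theta=\frac{\sqrt k\,\sigma_{k+1}}{\mu},\qquad
 \gamma=\frac{\sigma_{k+1}}{\sigma_k}.
\]
No algorithm below needs to know these numbers. For $A=M+N$ with basis $F=[f_1,\dots,f_k]$, we put
\[
 \nu=\|N\|,\qquad \sigma_F=\sigma_{\min}(F),\qquad K=\|F\|_{\col}/\sigma_F .
\]
Thus $1\le K\le\kappa(F)\le\sqrt k\,K$.

\subsection{Singular Values and Low-Rank Approximations}

The least spectral error of a rank-$k$ approximation to $A$ is $\sigma_{k+1}$. We also use the following standard facts; see \cite{GVL}.
\begin{itemize}
\item $|\sigma_j(X+E)-\sigma_j(X)|\le\|E\|$. In particular, $\sigma_{k+1}\le\nu$ if $\rank(M)=k$.
\item (Interlacing) If $\rank(E)\le r$, then $\sigma_j(X+E)\ge\sigma_{j+r}(X)$.
\item Deleting columns does not increase singular values. Hence $\mu\le\sigma_k$ and $\gamma^2\le\theta^2/k$.
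\item $\|X\|^2\le\|X\|_1\|X\|_\infty$.
\end{itemize}

\section{SPA and the SPA Based Approximation}\label{sec:old}

SPA performs $k$ steps. Each step selects a column of largest norm in the current matrix, and projects all columns onto its orthogonal complement. We call the projected columns \emph{residuals}. Ties may be broken arbitrarily.

\begin{algorithm}[h]
\caption{SPA based rank-$k$ approximation \cite{MT}}\label{al:old}
\begin{enumerate}[1:]
\item Let $\IC$ be the set of $k$ indices that SPA selects from $A$.
\item Compute an orthonormal basis $Q$ of the range of $Y=(AA^\top)^qA(\IC)$.
\item Return $B=QQ^\top A$.
\end{enumerate}
\end{algorithm}

The result to be improved is the following. We quote it for $q\ge1$, the range in which its proof applies.

\begin{theo}[Theorem 3 of \cite{MT}]\label{th:MT}
Let $k\ge2$ and $q\ge1$. Under Assumption \ref{as} and (\ref{eq:old}), Algorithm \ref{al:old} returns a matrix $B$ of rank $k$ with
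\begin{equation}\label{eq:MT}
 \|A-B\|\le\sigma_{k+1}\sqrt{1+\gamma^{4q-2}/20164}.
\end{equation}
\end{theo}

We will rely on two other published results.

\begin{prop}[Corollary 1 of \cite{MT}]\label{pr:MT}
Let $q\ge1$. If $\rho=\sigma_{\min}(A(\IC))-\sigma_{k+1}>0$, then Algorithm \ref{al:old} returns a matrix $B$ of rank $k$ with
$\|A-B\|\le\sigma_{k+1}\sqrt{1+(\sigma_{k+1}/\rho)^2\gamma^{4q-2}}$.
\end{prop}

\begin{theo}[Theorem 3 of \cite{Miz16}]\label{th:pspa}
Let $k\ge2$. Under Assumption \ref{as} and $\nu\le\sigma_F/(1225\sqrt k)$, the columns returned by PSPA can be ordered so that $\|a_{i_j}-f_j\|\le(432\kappa(F)+4)\nu$ for $j=1,\dots,k$.
\end{theo}

Three lines of work are related to ours.
\begin{itemize}
\item (\emph{Robustness of SPA}) Condition (\ref{eq:old}) comes from Gillis and Vavasis \cite{GV14}, who allow column-wise noise of order $\sigma_F/(K^2\sqrt k)$. Barbarino and Gillis \cite{BG} allow order $\sigma_F/K$ for the first step and for $k=2$. Jin et al.\ \cite{Jin} state a bound in terms of $\sigma_{k-1}(F)$ that is also quadratic in the conditioning; see \cite[Section 3.1]{BG} for a counterexample to the use of $\sigma_{k-1}(F)$.

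\item (\emph{Deterministic Low-Rank Approximation}) SPA selects the same columns as pivoted QR. The classical bound on the column-wise error of pivoted QR is $2^k\sigma_{k+1}$, and Gilles \cite{Gil26} bounds this error by a geometric mean of the leading singular values. Strong rank-revealing QR \cite{GE} has spectral error $O(\sqrt{km})\,\sigma_{k+1}$. The guarantees of Frequent Directions \cite{FD} involve the Frobenius norm of the tail. Bhattacharjee et al.\ \cite{Bha} estimate singular values deterministically, with additive errors.

\item (\emph{Power Method with Deflation}) Allen-Zhu and Li \cite{AL} analyze deflation when each extracted vector approximates a leading singular vector of the residual. They ensure this by a random start. Liao et al.\ \cite{Liao} assume a lower bound on the overlap of each starting vector with the target eigenvector. With randomness, gap-free spectral bounds hold for all matrices \cite{HMT,Woo}, and they depend on the matrix dimensions.
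\end{itemize}

\section{Error Bounds under Weaker Conditions}\label{sec:res}

We begin with Algorithm \ref{al:old} as it stands.

\begin{theo}\label{th:spa}
Let $q\ge1$. Suppose that $M$ satisfies Assumption \ref{as} and
\begin{equation}\label{eq:new}
 \nu\le\frac{\sigma_F}{160\max\{2K,k^{1/3}\}}.
\end{equation}
Then Algorithm \ref{al:old} returns a matrix $B$ of rank $k$ with
\[
 \|A-B\|\le\sigma_{k+1}\sqrt{1+\gamma^{4q-2}/30625}.
\]
\end{theo}

The number $(1+80\kappa(F)^2)\max\{2\sqrt{k-1},4\}$ exceeds both $320K$ and $160k^{1/3}$. Hence (\ref{eq:old}) implies (\ref{eq:new}), and Theorem \ref{th:spa} contains Theorem \ref{th:MT}.

Section \ref{sec:ex} shows that $K$ cannot be dropped from (\ref{eq:new}). The difficulty is that an error in an early pivot affects all later pivots before any power step is taken. Algorithm \ref{al:new} therefore refines each pivot before projecting. Its loop is the NIPALS iteration of Wold \cite{Wold}, with the pivot rule of SPA and a fixed number of inner steps. Our contribution is the analysis.

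\begin{algorithm}[h]
\caption{SPA with interleaved power steps}\label{al:new}
\smallskip
Input: $A$ and integers $q\ge1$ and $1\le k\le\rank(A)$
\begin{enumerate}[1:]
\item Set $S_0=A$.
\item For $t=1,\dots,k$, let $s$ be a column of $S_{t-1}$ of largest norm, and set
\[
 y=(S_{t-1}S_{t-1}^\top)^qs,\qquad u_t=y/\|y\|,\qquad S_t=(I-u_tu_t^\top)S_{t-1}.
\]
\item Set $Q=[u_1,\dots,u_k]$, and compute an orthonormal basis $Z$ of $\range(A^\top Q)$.
\item Return $Q$ and $B=AZZ^\top$.
\end{enumerate}
\end{algorithm}

\begin{theo}\label{th:main}
Let $A$ be any matrix of rank at least $k$, and let $q\ge1$. The output of Algorithm \ref{al:new} has the following properties.
\begin{enumerate}[{\normalfont(a)}]
\item $\rank(B)=k$ and $\|A-QQ^\top A\|_{\col}\le(1+2qk)^{1/(4q)}\sigma_{k+1}$.
\item Suppose that $8q\theta^{4q}\le1-\theta^2$. This holds for all $q\ge1$ if $\theta\le1/2$, and for all large $q$ if $\theta<1$. Then, with $c=4(1+\ln k)\theta^2/(1-\theta^2)$,
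\[
 \|A-QQ^\top A\|\le\sigma_{k+1}\sqrt{1+c\gamma^{4q-2}},\qquad
 \|A-B\|\le\sigma_{k+1}\sqrt{1+c\gamma^{4q}}.
\]
\end{enumerate}
\end{theo}

These bounds do not involve $d$, $m$ or $\sigma_1$. For $0<\epsilon\le1$, the factor in (a) is at most $1+\epsilon$ for some $q=O(\epsilon^{-1}\ln(2k/\epsilon))$, which can be chosen before seeing $A$. We now express (b) in terms of noise.

\begin{coro}\label{co:noise}
Let $A=M+N$ with $\rank(M)=k$, and let $F$ consist of any $k$ linearly independent columns of $M$.
\begin{enumerate}[{\normalfont(a)}]
\item If $\nu<\sigma_F/(\sqrt k+1)$, the bounds of Theorem \ref{th:main}(b) hold for all large $q$.
\item If $\nu\le\sigma_F/(2\sqrt k+1)$, they hold for all $q\ge1$.
\item If $\nu\le\sigma_F/(17\sqrt k+1)$, Algorithm \ref{al:new} satisfies (\ref{eq:MT}) for all $q\ge1$.
\end{enumerate}
\end{coro}
\begin{proof}
We have $\sigma_{k+1}\le\nu$ and $\mu\ge\sigma_F-\nu>0$. The three hypotheses thus give $\theta<1$, $\theta\le1/2$ and $\theta\le1/17$. In the last case, $\gamma^2\le\theta^2/k$ and $1+\ln k\le k$ yield $c\gamma^2\le4\theta^4/(1-\theta^2)\le1/20808$.
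\end{proof}

Next we return to preconditioning. Running PSPA on the $k\times m$ matrix $Q^\top A$ reduces the cost of its SVD to $O(mk^2)$. One power step per pivot is enough to retain Theorem \ref{th:pspa} almost unchanged.

\begin{coro}\label{co:pspa}
Let $k\ge2$. Suppose that Assumption \ref{as} holds and $\nu\le\sigma_F/(1230\sqrt k)$. Compute $Q$ by Algorithm \ref{al:new} with $q=1$, and run PSPA on $Q^\top A$. The returned indices can be ordered so that the corresponding columns of $A$ satisfy $\|a_{i_j}-f_j\|\le(433\kappa(F)+7)\nu$ for $j=1,\dots,k$.
\end{coro}
\begin{proof}
Here $\theta\le1/17$, so Theorem \ref{th:main}(b) gives $\|A-QQ^\top A\|\le2\nu$. Hence $\|(I-QQ^\top)F\|\le3\nu$, and therefore
\begin{equation}\label{eq:iso}
 0.999\|Fx\|\le\|Q^\top Fx\|\le\|Fx\|\quad\text{for all }x.
\end{equation}
Thus Theorem \ref{th:pspa} applies to $Q^\top A$. Its basis $Q^\top F$ has condition number $\kappa'\le\kappa(F)/0.999$, and its noise has norm at most $\nu$. Let $Fw$ be the column of $M$ with index $i_j$. The theorem gives $\|Q^\top F(w-e_j)\|\le(432\kappa'+5)\nu$. By (\ref{eq:iso}),
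\[
 \|a_{i_j}-f_j\|\le(432\kappa'+5)\nu/0.999+\nu\le(433\kappa(F)+7)\nu.\qedhere
\]
\end{proof}

\section{Analysis of the Rank-$k$ Approximations}\label{sec:ana}

\subsection{Computational Cost of Algorithm \ref{al:new}}\label{sec:cost}

Since $\rank(S_{t-1})\ge k-t+1$, the column $s$ is nonzero, and so is $y$. The vector $u_t$ lies in $\range(S_{t-1})$. By induction, $u_1,\dots,u_k$ are orthonormal vectors in $\range(A)$, and $S_t=(I-\sum_{l\le t}u_lu_l^\top)A$. In particular, $S_k=A-QQ^\top A$.

The matrices $S_t$ need not be formed. Round $t$ reads one column of $A$ and uses $2q$ products of $A$ or $A^\top$ with a vector. One more product, $A^\top u_t$, supplies a column of $A^\top Q$ and updates the column norms through
$\|S_te_i\|^2=\|S_{t-1}e_i\|^2-(u_t^\top Ae_i)^2$.
Forming $AZ$ takes $k$ further products. The total is $(2q+2)k$ products and $O(dmkq)$ operations, as for Algorithm \ref{al:old}.

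\subsection{Properties of the Approximation Produced by Algorithm \ref{al:new}}

As in \cite{AL}, we follow the $(k-t+1)$th singular value of $S_t$. Our starting vector may be orthogonal to the leading singular vector, however. We therefore need an estimate that depends only on the length of the pivot column.

\begin{lemm}\label{le:one}
Let $S$ have $m$ columns, let $r=\|Se_i\|>0$, and let $q\ge1$. Put $v=(S^\top S)^qe_i$, $\tau=\|v\|^2$, $u=Sv/\|Sv\|$ and $S'=(I-uu^\top)S$. For $1\le j\le m$, put $x=\sigma_{j+1}(S)^2$. Then
\begin{enumerate}[{\normalfont(a)}]
\item $\sigma_j(S')^2\,(1-x^{2q}/\tau)\le x$;
\item $\tau\ge r^{4q}$ and $\tau\ge\sigma_j(S)^{4q-2}(r^2-x)$.
\end{enumerate}
\end{lemm}
\begin{proof}
Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $S^\top S$ with eigenvalues $\lambda_l=\sigma_l(S)^2$. Let $\mathcal T$ be the span of $v_{j+1},\dots,v_m$.

For (a), we may assume that $\beta=x^{2q}/\tau<1$. The projection of $v$ onto $\mathcal T$ has squared norm at most $x^{2q}=\beta\|v\|^2$. Hence $v\notin\mathcal T$, and for $z\in\mathcal T$ and $\alpha\in\Real$,
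\[
 \|z+\alpha v\|^2\ge\|z\|^2-(z^\top v)^2/\|v\|^2\ge(1-\beta)\|z\|^2 .
\]
Since $S'v=0$, we also have $\|S'(z+\alpha v)\|^2\le\|Sz\|^2\le x\|z\|^2$. The vectors $z+\alpha v$ form a subspace of dimension $m-j+1$, so (a) follows from the Courant--Fischer theorem.

For (b), the weights $p_l=v_l(i)^2$ sum to one, and we have $r^2=\sum_lp_l\lambda_l$ and $\tau=\sum_lp_l\lambda_l^{2q}$. Jensen's inequality gives the first bound. The second follows from
$\tau\ge\lambda_j^{2q-1}\sum_{l\le j}p_l\lambda_l\ge\lambda_j^{2q-1}(r^2-x)$.
\end{proof}

Put $r_t=\|S_{t-1}\|_{\col}$ and $x_t=\sigma_{k-t+1}(S_t)^2$. Then $x_0=\sigma_{k+1}^2$ and $x_k=\|S_k\|^2$. Interlacing gives $x_0\le x_1\le\dots\le x_k$ and $\sigma_{k-t+1}(S_{t-1})\ge\sigma_k$. Apply Lemma \ref{le:one} in round $t$ with $j=k-t+1$. Writing $\tau_t$ for the value of $\tau$, we obtain
\begin{equation}\label{eq:rec}
 x_t\Bigl(1-\frac{x_{t-1}^{2q}}{\tau_t}\Bigr)\le x_{t-1},\qquad
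 \tau_t\ge\max\bigl\{r_t^{4q},\ \sigma_k^{4q-2}(r_t^2-x_{t-1})\bigr\}.
\end{equation}
After a change of variable, the losses of the $k$ rounds simply add up.

\begin{prop}\label{pr:tel}
If $\sigma_{k+1}>0$, then
$\displaystyle \sigma_{k+1}^{-4q}\le\|S_k\|^{-4q}+2q\sum_{t=1}^kr_t^{-4q}$.
\end{prop}
\begin{proof}
By (\ref{eq:rec}), $x_{t-1}/x_t\ge1-\beta$ with $\beta=x_{t-1}^{2q}/r_t^{4q}$. Hence $(x_{t-1}/x_t)^{2q}\ge1-2q\beta$. This is Bernoulli's inequality if $\beta\le1$, and it is trivial otherwise. Dividing by $x_{t-1}^{2q}$ gives $x_t^{-2q}\ge x_{t-1}^{-2q}-2qr_t^{-4q}$. Now sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\range(Q)\subset\range(A)$, the matrix $A^\top Q$ has rank $k$. Since $\range(Z)\subset\range(A^\top)$, so do $AZ$ and $B$. If $\sigma_{k+1}=0$, both inclusions are equalities and all errors vanish. Assume from now on that $\sigma_{k+1}>0$.

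The number $\|S_k\|_{\col}$ is at most $\|S_k\|$ and at most every $r_t$. Proposition \ref{pr:tel} therefore gives $\sigma_{k+1}^{-4q}\le(1+2qk)\|S_k\|_{\col}^{-4q}$. This proves (a).

For (b), let $\JC$ attain $\mu$. The matrix $S_{t-1}(\JC)$ differs from $A(\JC)$ by a matrix of rank at most $t-1$. It thus has $k-t+1$ singular values that are at least $\mu$, and
\begin{equation}\label{eq:piv}
 r_t^2\ge\frac{\|S_{t-1}(\JC)\|_F^2}{k}\ge\frac{(k-t+1)\mu^2}{k}.
\end{equation}
Since $\sum_{j\ge1}j^{-2q}<2$, Proposition \ref{pr:tel} yields
\[
 (x_0/x_k)^{2q}\ge1-4q\theta^{4q}\ge(1+\theta^2)/2 .
\]
Put $g=2/(1+\theta^2)>1$. Then $x_k^{2q}\le gx_0^{2q}$ and $x_k\le gx_0=g\theta^2\mu^2/k$. Together with (\ref{eq:piv}), this gives
\[
 r_t^2-x_{t-1}\ge\frac{(k-t+1)\mu^2}{k}\cdot\frac{1-\theta^2}{1+\theta^2}.
\]
By (\ref{eq:rec}), $x_t-x_{t-1}\le x_k^{2q+1}/\tau_t\le g^2x_0^{2q+1}/\tau_t$. We insert the second lower bound on $\tau_t$ and sum over $t$. For $\eta=x_k/x_0-1$, the result is
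\begin{equation}\label{eq:eta}
 \eta\le g^2\,\frac{1+\theta^2}{1-\theta^2}\,\theta^2\gamma^{4q-2}\sum_{j=1}^k\frac1j\le\frac{c\,\gamma^{4q-2}}{1+\theta^2}.
\end{equation}
This proves the first bound in (b).

For the second, let $z$ be a unit vector orthogonal to $\range(Z)$, and put $\lambda=\|Az\|^2$. Then $Q^\top Az=0$, so $A^\top Az=S_k^\top Az$ and $\|A^\top Az\|^2\le x_k\lambda$. No eigenvalue of $A^\top A$ lies strictly between $x_0$ and $\sigma_k^2$. Consequently,
\[
 0\le z^\top(A^\top A-x_0I)(A^\top A-\sigma_k^2I)z\le(x_k-x_0-\sigma_k^2)\lambda+x_0\sigma_k^2 ,
\]
that is, $\lambda(1-\eta\gamma^2)\le x_0$. Also $\eta\gamma^2\le(g-1)\theta^2\le\theta^2/(1+\theta^2)$. With (\ref{eq:eta}), we conclude that
\[
 \lambda\le x_0\bigl(1+(1+\theta^2)\eta\gamma^2\bigr)\le x_0(1+c\gamma^{4q}).
\]
Since $A-B=A(I-ZZ^\top)$, the second bound follows.
\end{proof}

\subsection{Properties of the Approximation Produced by Algorithm \ref{al:old}}

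By Proposition \ref{pr:MT}, it suffices to bound $\sigma_{\min}(A(\IC))$ from below. The argument in \cite{MT} does this by showing that $A(\IC)$ is close to $F$. We work instead with the coefficients of the selected columns. Each selected column puts most of its weight on a new basis vector. We split the remaining weight into two parts, and control one in the spectral norm and the other in the Frobenius norm.

Assume the hypotheses of Theorem \ref{th:spa}, and scale $A$ so that $\sigma_F=1$. Thus $K\nu\le1/320$ and $k\nu^3\le160^{-3}$. These imply $\nu^2\le1/(51200k^{1/3})$ and $\nu^2\sqrt k\le(320\cdot160^3)^{-1/2}$. Since $1+\ln k\le3k^{1/3}$, we have
\begin{equation}\label{eq:num}
 10^4\nu^2(1+\ln k)\le1,\qquad \nu(1+50\nu\sqrt k)\le1/220 .
\end{equation}
For $0<R\le K$, define
\[
 h(R)=3\nu R+10^4k\nu^3\min\{R,1/R\}.
\]
Then $h(R)\le3/320+10^4/160^3\le1/80$. Moreover, if any two numbers in a set $\mathcal R\subset(0,K]$ differ by a factor of at least two, summing geometric series gives
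\begin{equation}\label{eq:geo}
 \sum_{R\in\mathcal R}h(R)\le6\nu K+4\cdot10^4k\nu^3\le0.03 .
\end{equation}

Let $\hat a_l=Fw_l+\hat n_l$ be the column selected at step $l$. Here $w_l\ge0$, $\one^\top w_l\le1$, and $\hat n_l$ is a column of $N$. Let $P_l$ be the orthogonal projection onto the complement of the span of $\hat a_1,\dots,\hat a_l$, with $P_0=I$. Put $R_l=\|P_{l-1}F\|_{\col}$, so that $K=R_1\ge\dots\ge R_k>0$. We call step $l$ \emph{regular} if the following conditions hold.
\begin{enumerate}[(R1)]
\item $P_{l-1}\hat a_l\ne0$ and $w_l(l)\ge0.9$.
\item $w_l=w_l(l)e_l+b_l+c_l$, where $b_l,c_l\ge0$, $\|b_l\|_1\le4h(R_l)$ and $\|c_l\|_1\le20\nu/R_l$. Whenever $b_l(j)>0$, we have $\|P_{l-1}f_j\|\ge0.9R_l$ and $\|P_lf_j\|\le0.45R_l$.
\item $R_l^{-2}\le3+10^4k\nu^2/(k-l+1)$.
\end{enumerate}

\begin{lemm}\label{le:inv}
Let $1\le t\le k+1$, and suppose that steps $1,\dots,t-1$ are regular. Then $\Sigma=\sum_{l<t}R_l^{-2}$ is at most $4k$. The matrix $\hat A=[\hat a_1,\dots,\hat a_{t-1},f_t,\dots,f_k]$ has a left inverse $L=(I-X)L_0$ with
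\[
 \|L_0\|\le5/4,\qquad\|X\|_F\le25\nu\sqrt\Sigma\le50\nu\sqrt k .
\]
\end{lemm}
\begin{proof}
By (R3) and (\ref{eq:num}), $\Sigma\le3k+10^4k\nu^2(1+\ln k)\le4k$.

Write $\hat A=F\hat W+\hat N$ with $\hat W=[w_1,\dots,w_{t-1},e_t,\dots,e_k]$. The selected columns are distinct by (R1), so $\|\hat N\|\le\nu$. Also by (R1), $\|\hat W-I\|_1\le1/5$, and hence $\|\hat W^{-1}\|_1\le5/4$. Decompose
\[
 \hat W=D+E_b+E_c,\qquad E_b=[b_1,\dots,b_{t-1},0],\quad E_c=[c_1,\dots,c_{t-1},0],
\]
where $D$ is diagonal with diagonal entries at least $0.9$.

We first bound $E_b$. Its column sums are at most $4/80=0.05$. If $b_l(j)>0$ and $b_{l'}(j)>0$ with $l<l'$, then (R2) gives
\[
 0.9R_{l'}\le\|P_{l'-1}f_j\|\le\|P_lf_j\|\le0.45R_l .
\]
Thus the values $R_l$ belonging to the nonzero entries of any one row differ by factors of at least two. By (\ref{eq:geo}), the row sums of $E_b$ are at most $0.12$. Hence $\|E_b\|\le\sqrt{0.05\cdot0.12}<0.08$.

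Next put $X=\hat W^{-1}E_c$. For $l<t$, its $l$th column has $1$-norm at most $25\nu/R_l$, and its other columns vanish. This gives the bound on $\|X\|_F$. We have $\hat W(I-X)=D+E_b$. Let $F^+$ be the pseudoinverse of $F$, which has norm one. The square matrix
\[
 G=F^+\hat A(I-X)=D+E_b+F^+\hat N(I-X)
\]
satisfies $\sigma_{\min}(G)\ge0.9-0.08-1/220>4/5$ by (\ref{eq:num}). Therefore $(I-X)G^{-1}$ is the inverse of $F^+\hat A$, and we can take $L_0=G^{-1}F^+$.
\end{proof}

The next lemma is the induction step. Inequality (\ref{eq:var}) in its proof is a form of the strong convexity argument of \cite{GV14}.

\begin{lemm}\label{le:step}
Let $1\le t\le k$, and suppose that steps $1,\dots,t-1$ are regular. Then step $t$ is regular after a renumbering of $f_t,\dots,f_k$.
\end{lemm}
\begin{proof}
Such a renumbering does not affect the regularity of earlier steps. Write $P=P_{t-1}$, $R=R_t$, $w=w_t$ and $g_j=Pf_j$. Take $L$, $X$ and $\Sigma$ from Lemma \ref{le:inv}.

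\emph{Separation of the remaining basis vectors.}
Let $\ell_j^\top$ be the $j$th row of $L$. For $j\ge t$, it annihilates $\hat a_1,\dots,\hat a_{t-1}$. Hence
\begin{equation}\label{eq:dual}
 \ell_j^\top g_i=\ell_j^\top f_i=e_j^\top e_i\qquad(i,j\ge t).
\end{equation}
We use the inequality $\frac{25}{16}(1+y)^2\le3+4y^2$, valid for all real $y$. By (\ref{eq:dual}),
$R^{-2}\le\|\ell_j\|^2\le3+4\|X^\top e_j\|^2$ for $j\ge t$.
Averaging over $j=t,\dots,k$ and using $\|X\|_F^2\le2500k\nu^2$ proves (R3).

Since $R_l\ge R$ for $l<t$, we have $\Sigma\le4k\min\{1,R^{-2}\}$. Therefore $\Lambda=\|L\|^2$ satisfies
\[
 \Lambda\le3+4\|X\|_F^2\le3+10^4k\nu^2\min\{1,R^{-2}\}.
\]
It follows from this and (\ref{eq:dual}) that
\begin{equation}\label{eq:sep}
 \frac\nu R\le R\nu\Lambda\le h(R)\le\frac1{80},\qquad
 \|g_i-g_j\|^2\ge\frac2\Lambda\quad(i,j\ge t,\ i\ne j).
\end{equation}

\emph{The earlier basis vectors are short.}
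For $l<t$ we have $0=P\hat a_l=\sum_jw_l(j)g_j+P\hat n_l$. By (R1), $0.9\|g_l\|\le0.1R+\nu$. Hence $\|g_l\|\le R/8$.

\emph{The selected column.}
Put $g_0=0$, $w(0)=1-\one^\top w$ and $\bar g=\sum_{j=0}^kw(j)g_j$. Every $f_j$ is within $\nu$ of a column of $A$, so the selection rule gives $\|P\hat a_t\|\ge R-\nu>0$. Let $u=P\hat a_t/\|P\hat a_t\|$. Then $\|\bar g\|\ge u^\top\bar g\ge R-2\nu$, and so
\begin{equation}\label{eq:def}
 \sum_{j=0}^kw(j)\,(R-u^\top g_j)\le2\nu .
\end{equation}
All terms in this sum are nonnegative. Since $\|g_j\|\le R/8$ for $0\le j<t$, the total weight of these indices is at most $4\nu/R\le4h(R)$.

Choose $j^*\in\{0,\dots,k\}$ to maximize $g_j^\top\bar g$. Then $g_{j^*}^\top\bar g\ge\|\bar g\|^2$, so $\|g_{j^*}\|\ge R-2\nu>R/8$. Thus $j^*\ge t$, and we renumber so that $j^*=t$. Now
\begin{equation}\label{eq:var}
 \sum_{j=0}^kw(j)\|g_j-g_t\|^2\le2R^2-2g_t^\top\bar g\le2R^2-2(R-2\nu)^2\le8R\nu .
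\end{equation}
By (\ref{eq:sep}), $\sum_{j>t}w(j)\le4R\nu\Lambda\le4h(R)$. Hence $w(t)\ge1-8h(R)\ge0.9$, which proves (R1).

Finally, let $b_t$ keep the entries $w(j)$ with $j\ne t$ and $u^\top g_j\ge0.9R$, and let $c_t=w-w(t)e_t-b_t\in\Real^k$. The indices in the support of $b_t$ exceed $t$, so $\|b_t\|_1\le4h(R)$. Each of them satisfies $\|g_j\|\ge0.9R$ and
\[
 \|P_tf_j\|^2=\|g_j\|^2-(u^\top g_j)^2\le0.19R^2<(0.45R)^2 .
\]
By (\ref{eq:def}), $\|c_t\|_1\le20\nu/R$. This proves (R2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spa}]
By Lemma \ref{le:step}, we can number the basis vectors so that all $k$ steps are regular. Lemma \ref{le:inv} with $t=k+1$ and (\ref{eq:num}) give
\[
 \sigma_{\min}(A(\IC))\ge\frac4{5(1+50\nu\sqrt k)}\ge176\nu .
\]
Since $\sigma_{k+1}\le\nu$, we obtain $\rho>0$ and $\sigma_{k+1}/\rho\le1/175$. Proposition \ref{pr:MT} completes the proof.
\end{proof}

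\section{Worst-Case Examples}\label{sec:ex}

\subsection{General Matrices}

We show that the condition $\theta<1$ in Theorem \ref{th:main} cannot be relaxed. An \emph{$r$-product method} is a deterministic procedure that receives the column norms of $A$, adaptively requests at most $r$ products $Ax$ or $A^\top y$, and returns a matrix $B$ of rank at most $k$. Reading a column counts as a product. Both algorithms above are such methods, with $r=(2q+3)k$. The proof is a resisting oracle argument in the manner of \cite{NY}, arranged so that the column norms are preserved.

\begin{theo}\label{th:oracle}
Let $p\ge k$ and $r$ be positive integers, and let $0<\epsilon<1$. Put $b=\lceil(r+k+2)/\epsilon\rceil$ and $m=pb$. For every $r$-product method, there is a matrix $A\in\Real^{(m+k)\times m}$ with
\[
 \theta\le(1-\epsilon)^{-1/2},\qquad\sigma_{k+1}\le1,\qquad\|A-B\|\ge\sqrt p .
\]
\end{theo}
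\begin{proof}
Divide the column indices into $p$ blocks of size $b$. Define $G\in\Real^{k\times m}$ by letting every column in block $s\le k$ equal $\sqrt k\,(e_s-\one/k)$, and all other columns be zero. Then $\rank(G)\le k-1$.

Run the method on $\left[\begin{smallmatrix}G\\ I\end{smallmatrix}\right]$, and let $B$ be its output. Let $\mathcal X\subset\Real^m$ be spanned by the queried vectors $x$, the last $m$ coordinates of the queried vectors $y$, and the rows of $B$. Its dimension is at most $r+k$.

The vectors that are supported on block $s$ and orthogonal to $\mathcal X$ form a subspace of dimension at least $b-r-k\ge\max\{2,(1-\epsilon)b\}$. By considering the trace, we see that the projection onto this subspace has a diagonal entry at least $1-\epsilon$, say at index $i_s$. The unit sphere of the subspace is connected, so it contains a vector $v_s$ with $v_s(i_s)=\sqrt{1-\epsilon}$. Define
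\[
 u=\frac1{\sqrt p}\sum_{s=1}^pv_s,\qquad P=I-\sum_{s=1}^pv_sv_s^\top,\qquad X=P+\sqrt p\,uu^\top,\qquad
 A=\begin{bmatrix}G\\X\end{bmatrix}.
\]
The matrix $X$ is symmetric and acts as the identity on $\mathcal X$. Moreover,
\[
 X^2=P+p\,uu^\top=I+\sum_{s\ne s'}v_sv_{s'}^\top
\]
has unit diagonal, because the supports of the $v_s$ are disjoint. Thus $A$ produces the same column norms and the same answers as before, and the method again returns $B$. Since $Bu=0$, we have $\|A-B\|\ge\|Xu\|=\sqrt p$.

The matrix $A^\top A$ differs from the projection $P$ by a matrix of rank at most $k$, so $\sigma_{k+1}\le1$. The columns $i_1,\dots,i_k$ of $A$ have Gram matrix $(k+\epsilon)I-\epsilon\one\one^\top$. Hence $\mu^2\ge k(1-\epsilon)$, which gives the bound on $\theta$.
\end{proof}

\subsection{Noisy Separable Matrices}

We now show that Algorithm \ref{al:old} needs both terms in (\ref{eq:new}).

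\begin{theo}\label{th:fail}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/100$. In each of the cases below, there is a matrix $A=M+N$ such that $M$ satisfies Assumption \ref{as}, $\nu\le10\delta\sigma_F$, and Algorithm \ref{al:old} has error $\|A-B\|\ge\sigma_F$ for every $q$.
\begin{enumerate}[{\normalfont(a)}]
\item $k\ge C\ln^2(1/\delta)$. The basis can be chosen with $K\le3/\delta$ and $\kappa(F)\le C\delta^{-1}\ln(1/\delta)$.
\item $k\ge C\delta^{-3}\ln^8(1/\delta)$. The basis can be chosen with $\kappa(F)=1$.
\end{enumerate}
\end{theo}

In these examples the error stays at least $\sigma_{k+1}/(10\delta)$, however large $q$ is. By (a), this can happen at $\nu/\sigma_F=O(1/K)$. By (b), it can happen at $\nu/\sigma_F=O(k^{-1/3}\ln^{8/3}k)$ even for an orthonormal basis. Part (a) also gives failure at $\nu/\sigma_F=e^{-\Omega(\sqrt k)}$, far below the level that Algorithm \ref{al:new} tolerates.

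Both constructions use a bordered version of Kahan's matrix \cite{Kah}. We prove the following lemma in the Appendix.

\begin{lemm}\label{le:kahan}
Let $0<\delta\le1/100$ and $\lambda\ge1$. There are an integer $n=O(\ln^2(1/\delta))$ and a square matrix $T=[t_0,T']$, where $T'=[t_1,\dots,t_n]$, with the following properties.
\begin{enumerate}[{\normalfont(a)}]
\item SPA selects $t_0,t_1,\dots,t_n$ in this order, without ties. Each selected residual has norm at least $1/\sqrt2$.
\item $\sigma_{\min}(T')\ge1/\sqrt2$ and $\|T'\|_{\col}\le\sqrt2\lambda$.
\item $t_0=(\lambda+1/\lambda)e_1$, and $\|T'w-\lambda e_1\|\le\delta$ for some $w\ge0$ with $\one^\top w=1$ and $\|w\|^2\le1/2$.
\end{enumerate}
\end{lemm}

\begin{proof}[Proof of Theorem \ref{th:fail}(a)]
Take $\lambda=1/\delta$, and form the block diagonal matrices
\[
 A=\diag(T,I_{k-n-1},1/2),\qquad F=\diag(T',I_{k-n-1},1/2).
\]
Obtain $M$ from $A$ by replacing $t_0$ with $T'w$. Then $\sigma_F=1/2$, $\nu\le2\delta$, $K\le3/\delta$ and $\kappa(F)\le3\sqrt n/\delta$. The last column of $A$ has norm $1/2<1/\sqrt2$. By Lemma \ref{le:kahan}(a), SPA selects the other $k$ columns. Thus the last rows of $Y$ and $B$ vanish for every $q$, and $\|A-B\|\ge1/2$.
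\end{proof}

For (b), we begin with an orthonormal basis and let SPA select many slightly mixed columns. Their combined effect deforms the remaining basis vectors into a small copy of $T'$.

\begin{proof}[Proof of Theorem \ref{th:fail}(b)]
Take $\lambda=\delta^{-1/2}$, so that $t_0=(1+\delta)\lambda e_1$. Let $z\in\Real^{n+1}$ be a unit vector orthogonal to $\range(T')$. Lemma \ref{le:kahan} shows that $T$ is nonsingular and $\|t_0-(1+\delta)T'w\|\le(1+\delta)\delta$. Using part (b) of the lemma, we can write
\[
 t_0=T'\bar w+\zeta z,\qquad\|\bar w-w\|\le3\delta,\qquad0<|\zeta|\le2\delta .
\]

\emph{The target geometry.}
Put $\omega=\sqrt\delta/(4\sqrt n)$, and let $z'$ be a unit vector in an additional orthogonal dimension. For $0<\xi\le\omega/4$, define
\[
 g_j=\omega t_j\quad(1\le j\le n),\qquad g_0=\xi z'-\frac1{4n}\sum_{j=1}^ng_j .
\]
Let $\Gamma(\xi)$ be the Gram matrix of $g_0,\dots,g_n$. Block inversion gives
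\[
 \Gamma(\xi)^{-1}=\diag\bigl(0,(\omega^2T'^\top T')^{-1}\bigr)+\xi^{-2}pp^\top,\qquad
 p=\Bigl(1,\frac1{4n},\dots,\frac1{4n}\Bigr)^\top .
\]
Every $g_j$ has squared norm at most $1/(8n)$, so $\tr\Gamma(\omega/4)<1$. Hence $\Psi=\Gamma(\omega/4)^{-1}-I$ is positive definite. Also $\tr\Psi\le(2n+32)/\omega^2=O(n^2/\delta)$.

Write $\Psi=\sum_{i=0}^n\psi_i\psi_i^\top$. The $2n+2$ vectors $y=(4n\|\psi_i\|\,p\pm\psi_i)/\sqrt2$ are nonnegative and satisfy
\[
 \sum_yyy^\top=\Psi+16n^2(\tr\Psi)\,pp^\top=\Gamma(\xi)^{-1}-I,\qquad\sum_y\|y\|_1^2=O(n^4/\delta),
\]
where we now fix $\xi$ by $\xi^{-2}=16\omega^{-2}+16n^2\tr\Psi$. Put $\delta'=\delta/(1+\delta)$, and split each $yy^\top$ into $\lceil\|y\|_1^2/\delta'^2\rceil$ equal parts. There are $O(n^4/\delta^3)$ parts in all, which is at most $k-n-1$ if $C$ is large. After padding with zeros, we obtain vectors $z_{n+1},\dots,z_{k-1}\ge0$ with $\|z_l\|_1\le1$ and
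\begin{equation}\label{eq:cp}
 I+\delta'^2\sum_lz_lz_l^\top=\Gamma(\xi)^{-1}.
\end{equation}

\emph{The matrix.}
Index the coordinates of $\Real^{k+1}$ by $0,\dots,k$. Place each $z_l$ on coordinates $0,\dots,n$, and place $w$ and $\bar w$ on coordinates $1,\dots,n$. Let $F=[e_0,\dots,e_{k-1}]$. The columns of $A$ are those of $F$, together with
\[
 a_l=(1+\delta)e_l+\delta z_l\quad(n<l<k),\qquad a_\pm=\bar w\pm\omega\zeta e_k .
\]
Obtain $M$ by replacing each $a_l$ with $(1-\delta)e_l+\delta z_l$, and both $a_\pm$ with $w$. Then Assumption \ref{as} holds, $\sigma_F=\kappa(F)=1$, and $\nu\le2\delta+5\sqrt2\,\delta<10\delta$.

\emph{The run of SPA.}
As long as only columns $a_l$ have been selected, each remaining $a_l$ has a residual of norm at least $1+\delta$. All other columns have norm at most one. Thus SPA first selects all the $a_l$. Let $P$ be the projection onto their orthogonal complement. By the Woodbury identity and (\ref{eq:cp}), the vectors $Pe_0,\dots,Pe_n$ have Gram matrix $\Gamma(\xi)$. They are orthogonal to $Pe_k=e_k$. Up to an isometry, we therefore have
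\[
 Pe_j=g_j\quad(0\le j\le n),\qquad e_k=z,\qquad Pa_+=\omega t_0 .
\]

At any later step, let $R$ be the largest residual norm among $e_1,\dots,e_n$, and suppose that $R\ge\omega/\sqrt2$. Then the residual of $e_0$ has norm at most $R/4+\omega/4<R$. For $n<l<k$, the residual of $e_l$ has norm at most $\delta R$, because $Pe_l=-\delta'Pz_l$. None of these columns can be selected at such a step.

By Lemma \ref{le:kahan}(a), the next selection is thus $a_+$ or $a_-$. Reflection in the last coordinate exchanges them and fixes all other columns, so we may assume that it is $a_+$. Afterwards, the residual of $a_-$ has norm at most $2\omega|\zeta|<\omega/\sqrt2$. The same lemma now shows that the last $n$ selections are $e_1,\dots,e_n$.

It follows that $e_k\in\range(A(\IC))$. Since $AA^\top e_k=2\omega^2\zeta^2e_k\ne0$, we have $e_k\in\range(Y)$ for every $q$. Choose a unit vector $u\in\Real^{k+1}$ orthogonal to $\range(Y)$. Then $u\in\range(F)$ and $u^\top B=0$, so $\|A-B\|\ge\|u^\top F\|=1$.
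\end{proof}

\section{Summary and Future Research}\label{sec:sum}

The error bound of Mizutani and Tanaka holds for their algorithm at relative noise of order $1/(K+k^{1/3})$. Moving the power steps inside SPA costs no more, and it gives convergence for every matrix with $\theta<1$. Three questions remain open.
\begin{itemize}
\item For an orthonormal basis, Theorems \ref{th:spa} and \ref{th:fail} differ by a factor of order $\ln^{8/3}k$. The exact logarithmic term is unknown. So is the exact threshold of Algorithm \ref{al:old} when $k$ is much smaller than $\ln^2K$.
\item Theorem \ref{th:oracle} concerns general matrices, and Theorem \ref{th:spa} shows that separability can allow more noise. We do not know whether some deterministic $O(dmkq)$ algorithm handles all separable matrices when $\nu/\sigma_F$ is below an absolute constant.
\item We have not studied rounding errors in Algorithm \ref{al:new} or its performance on real data.
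\end{itemize}

\appendix
\section*{Appendix\quad Proof of Lemma \ref{le:kahan}}

For $n\ge2$, put $\alpha=1/(2\sqrt n)$. Choose the least $n$ with $(1+\alpha)^{1-n}\le\delta$; then $n=O(\ln^2(1/\delta))$. Let $s=\sqrt{1-2\alpha^2}$. Bernoulli's inequality gives $s^{2(n-1)}>1/2$. Let $U$ be the $n\times n$ upper triangular matrix with ones on the diagonal and $-\alpha$ everywhere above it. Define
\[
 V=\diag(1,s,\dots,s^{n-1})\,U,\qquad
 T=\begin{bmatrix}\lambda+1/\lambda&\lambda\one^\top\\0&V\end{bmatrix}.
\]
For $j\ge i$, the entries of column $j$ of $V$ in rows $i,\dots,n$ have squared norm
\begin{equation}\label{eq:kah}
 \alpha^2\sum_{l=i}^{j-1}s^{2(l-1)}+s^{2(j-1)}=\tfrac12\bigl(s^{2(i-1)}+s^{2(j-1)}\bigr).
\end{equation}
In particular, $\|t_j\|^2\le\lambda^2+1<\|t_0\|^2$ for $j\ge1$. So SPA first selects $t_0$, which removes the first row. The right side of (\ref{eq:kah}) has its unique maximum at $j=i$, where it exceeds $1/2$. Part (a) follows by induction on $i$. The bound $\|T'\|_{\col}\le\sqrt2\lambda$ follows from $\lambda\ge1$.

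For any $x\in\Real^n$,
\[
 \|Ux\|^2\ge\|x\|^2-2\alpha\sum_{i<j}x(i)x(j)=(1+\alpha)\|x\|^2-\alpha(\one^\top x)^2 .
\]
Hence $\|T'x\|^2\ge(\one^\top x)^2+\frac12\|Ux\|^2\ge\frac12\|x\|^2$. This proves (b).

For (c), set $w(j)=\alpha(1+\alpha)^{-j}$ for $j<n$, and $w(n)=(1+\alpha)^{1-n}$. Then $\sum_{l>j}w(l)=(1+\alpha)^{-j}$ for $0\le j<n$. Thus $\one^\top w=1$ and $Uw=w(n)e_n$, which gives $\|T'w-\lambda e_1\|=\|Vw\|\le\delta$. Finally, $\|w\|^2\le\max_jw(j)\le\max\{\alpha,\delta\}\le1/2$. \qed

\begin{thebibliography}{99}\small
\bibitem{AL} Z.~Allen-Zhu and Y.~Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. In \emph{NIPS}, 2016. arXiv:1607.03463.
\bibitem{Ara01} M.~C.~U.~Ara\'ujo et al. The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. \emph{Chemometr. Intell. Lab. Syst.}, 57:65--73, 2001.
\bibitem{BG} G.~Barbarino and N.~Gillis. On the robustness of the successive projection algorithm. \emph{SIAM J. Matrix Anal. Appl.}, 46(3):2140--2170, 2025.
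\bibitem{Bha} R.~Bhattacharjee, G.~Dexter, C.~Musco, A.~Ray, S.~Sachdeva, and D.~P.~Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826, 2023.
\bibitem{FD} M.~Ghashami, E.~Liberty, J.~M.~Phillips, and D.~P.~Woodruff. Frequent Directions: Simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 45(5):1762--1792, 2016.
\bibitem{Gil26} M.~A.~Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.
\bibitem{GV14} N.~Gillis and S.~A.~Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 36(4):698--714, 2014.
\bibitem{GV15} N.~Gillis and S.~A.~Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. \emph{SIAM J. Optim.}, 25(1):677--698, 2015.
\bibitem{GVL} G.~H.~Golub and C.~F.~Van Loan. \emph{Matrix Computations}. Johns Hopkins University Press, 4th edition, 2013.
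\bibitem{GE} M.~Gu and S.~C.~Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17(4):848--869, 1996.
\bibitem{HMT} N.~Halko, P.~G.~Martinsson, and J.~A.~Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53(2):217--288, 2011.
\bibitem{Jin} J.~Jin, Z.~T.~Ke, G.~Moryoussef, J.~Tang, and J.~Wang. Improved algorithm and bounds for successive projection. In \emph{ICLR}, 2024.
\bibitem{Kah} W.~Kahan. Numerical linear algebra. \emph{Canad. Math. Bull.}, 9:757--801, 1966.
\bibitem{Liao} F.~Liao, J.~L.~Kim, C.~Barnum, and A.~Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. arXiv:2310.04283, 2023.
\bibitem{Miz16} T.~Mizutani. Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem. \emph{Linear Algebra Appl.}, 497:1--22, 2016.
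\bibitem{MT} T.~Mizutani and M.~Tanaka. Efficient preconditioning for noisy separable nonnegative matrix factorization problems by successive projection based low-rank approximations. \emph{Mach. Learn.}, 107, 2018. Statements are numbered as in arXiv:1710.00387.
\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Wold} H.~Wold. Estimation of principal components and related models by iterative least squares. In \emph{Multivariate Analysis}, pages 391--420. Academic Press, 1966.
\bibitem{Woo} D.~P.~Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.}, 10(1--2):1--157, 2014.
\end{thebibliography}

\end{document}
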